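# Local optimality under arbitrary symmetry constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sample is reduced by invariance if it is observed only up to a transformation from a given group. What does this reduction cost? The Hunt–Stein theorem gives an answer for amenable groups, and can fail for others. We give an asymptotic answer for every group of measurable bijections and every distribution, with no topological or smoothness assumptions. Locally around the distribution, the reduced experiment converges to a Gaussian shift observed modulo a closed group of translations and a compact group of rotations. In this sense, every symmetry constraint is amenable in the limit. Moreover, two local alternatives merge in the limit if and only if they can be realized by distributions that no invariant test distinguishes at any sample size. We deduce a local asymptotic Hunt–Stein theorem without amenability, and exact criteria for when reduction by invariance preserves asymptotic normality and information.

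## 1 Introduction

Let a group $\mathbb G$ act on a sample space $\Omega$, and suppose a decision must be based on an i.i.d. sample $X_1,\dots,X_n$. If the problem is invariant, one customarily admits only procedures that do not change when all $X_i$ are replaced by $\phi X_i$, for $\phi\in\mathbb G$. We ask what such procedures can learn, and whether an optimal procedure can be found among them.

Orbanz [15] treats the second question as one about invariant minimizers of convex functions. He answers it when $\mathbb G$ is locally compact and amenable, and the relevant orbitope (the closed convex hull of an orbit) is compact. That excludes the linear, affine and projective groups of multivariate analysis, which are not amenable. It also excludes the groups of nonparametric statistics, which are not locally compact. At a fixed sample size, some restriction is needed, by an example of Stein [12, §8.5]. We show that none is needed to describe the reduction at the scale $n^{-1/2}$. This section outlines the results, and Section 8 discusses earlier work.

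**Problem sketch.** Fix a distribution $P$, and consider alternatives with density approximately $1+a/\sqrt n$, for a score $a\in L_2(P)$. The full sample is asymptotically equivalent to one observation of
$$a+\text{white noise on }L_2(P).$$
Reduction by invariance can degrade this observation in two obvious ways. If $P$ is normal and $\mathbb G$ shifts the line, invariant statistics miss the component of $a$ that changes the mean, so *a linear subspace is lost*. If $P$ is a fair coin and $\mathbb G$ swaps its sides, they see the size of a bias but not its sign, so *the score is seen up to a compact group*. Our main result says that these are the only two ways, whatever $\mathbb G$ and $P$ are.

**Approach.** There is no measure on $\mathbb G$ to average over, and the orbit of $P$ need not contain any differentiable path. We therefore work with the invariant functions of $m$ points, regarded as tensors on $L_2(P)$.

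- These tensors determine a compact operator. Its eigenfunctions can be estimated by invariant statistics, up to a rotation of each eigenspace.
- Perturbing $P$ changes the coordinates of the tensors in the eigenbasis. Either an infinitesimal rotation undoes the change, or an invariant statistic detects it.
- In the first case, we obtain an exact identity at every sample size. It yields a Hellinger bound that is uniform in $n$, and then distributions whose invariant statistics have exactly the same laws.

**Result summary.** Section 3 constructs an orthogonal decomposition $V\oplus T$ of the space of scores, and a compact group $\mathbb K$ that acts orthogonally on $V$. By Theorem 5, the reduced experiment converges to
$$a+\text{white noise},\qquad\text{observed modulo }\ \mathbb K\times T,$$
where $T$ acts by translation. The group $\mathbb K\times T$ is amenable even if $\mathbb G$ is not. By Theorem 8, two scores lie in the same orbit of this group if and only if they belong to sequences of distributions that invariant statistics cannot distinguish at all. For groups that act properly on generic tuples, Section 5 identifies $T$ with the tangent set of the orbit of $P$, and the effect of $\mathbb K$ with that of the stabilizer of $P$.

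**Applications.** Section 6 proves a local asymptotic Hunt–Stein theorem for arbitrary groups. Le Cam and Yang [11] asked when a reduction of the data preserves local asymptotic normality, and when it preserves information. Section 7 answers both questions for reduction of i.i.d. data by invariance. All results are local: the procedures we construct depend on $P$, and we do not claim uniformity in $P$.

## 2 Notation and terminology

Throughout, $\Omega$ is a Polish space, and $\mathbb G$ is any group of Borel bijections of $\Omega$. The image of a measure $Q$ under $\phi\in\mathbb G$ is $\phi Q$. We write $\Sigma_n$ for the $\sigma$-algebra of Borel sets in $\Omega^n$ that are invariant under the diagonal action. A statistic is **invariant** if it is $\Sigma_n$-measurable. A **kernel** of order $m$ is a bounded $\Sigma_m$-measurable function. Sections 3 and 4 use the group only through the following property:
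$$h\text{ a kernel},\quad \iota:\{1,\dots,m\}\to\{1,\dots,n\}\quad\Longrightarrow\quad h(x_{\iota(1)},\dots,x_{\iota(m)})\text{ is a kernel of order }n.\tag{1}$$
Two probability measures are **confounded**, written $Q\sim Q'$, if $Q^n$ and $Q'^n$ agree on $\Sigma_n$ for every $n$. In particular, $\phi Q\sim Q$.

*Scores.* Fix a probability measure $P$. Let $\mathbf L=L_2(P)$, and let $\mathbf L^0$ be the subspace of functions with mean zero. The orthogonal projection onto a subspace $W$ is $\pi_W$. A sequence of probability measures $P_n$ has **score** $a\in\mathbf L^0$ if
$$\int\Big(\sqrt n\,\big(dP_n^{1/2}-dP^{1/2}\big)-\tfrac12a\,dP^{1/2}\Big)^2\longrightarrow0 .$$
Every $a\in\mathbf L^0$ is a score. For $f\in\mathbf L^0$ with $|f|\le\frac12$, set $P_f:=(1+f)P$. If $a$ is bounded, $P_{a/\sqrt n}$ has score $a$.

Let $\Delta_n(a):=n^{-1/2}\sum_{i\le n}a(X_i)$. Its limit under $P^n$ is the centered Gaussian process $\xi$ on $\mathbf L^0$ with covariance $\langle a,b\rangle$. We denote the law of $\xi$ by $N_0$, and set $N_a:=\exp(\xi(a)-\frac12\|a\|^2)N_0$. Expectations and the symbols $o_P,O_P$ refer to sampling from $P$, unless stated otherwise. The norm $\|\cdot\|_{\rm TV}$ is the $L_1$-norm of densities.

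**Fact 1** ([20, §3.10], [19, Ch. 6]). *Let $P_n$ and $Q_n$ have scores $a$ and $b$.*

*(i) The absolutely continuous part of $P_n^n$ under $P^n$ has density $\exp(\Delta_n(a)-\frac12\|a\|^2)+o_P(1)$. These densities are uniformly integrable, and the singular mass tends to $0$.*

*(ii) Both $\limsup_n\|P_n^n-Q_n^n\|_{\rm TV}$ and $\|N_a-N_b\|_{\rm TV}$ are at most $\|a-b\|$.*

## 3 The basic objects

We now define $\mathbb K$, $V$ and $T$. The three lemmas of this section are proved in Appendix A.

### 3.1. Sections and the compact group

For a kernel $h$ of order $m+1$ and $f\in L_2(P^m)$, we call the bounded function
$$h[f](x):=\int h(x,z)f(z)\,P^m(dz)$$
a **section**. Let $E\subset\mathbf L$ be the closed span of all sections, and define
$$\mathbb K:=\{\kappa:E\to E\text{ orthogonal}\mid \kappa^{\otimes m}h=h\text{ for all }m\text{ and all kernels }h\text{ of order }m\}.$$
The definition makes sense by part (i) of the next result.

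**Lemma 2.** *(i) $E=L_2(\mathcal B,P)$ for some $\sigma$-algebra $\mathcal B$, and every kernel of order $m$ lies in $E^{\otimes m}$.*

*(ii) Each $\kappa\in\mathbb K$ satisfies $\kappa1=1$ and $\kappa(h[f])=h[\kappa^{\otimes m}f]$ for $f\in E^{\otimes m}$.*

*(iii) If $\pi_Ef=\kappa\pi_Eg$ for some $\kappa\in\mathbb K$, then $P_f\sim P_g$.*

### 3.2. An invariant eigenbasis

For each $m$, choose a countable algebra that generates $\Sigma_m$ up to $P^m$-null sets. List the indicator functions of all these sets as $h_1,h_2,\dots$, with orders $m_1,m_2,\dots$. Set $c_k:=2^{-k}m_k^{-2}$, and define kernels
$$g_k(x,y,x',y',z):=\big(h_k(x,z)-h_k(x',z)\big)\big(h_k(y,z)-h_k(y',z)\big).$$
For any probability measure $Q$, the function
$$S_Q(x,y):=\sum_kc_k\int g_k(x,y,\cdot)\,dQ^{m_k+1}$$
is positive semidefinite and bounded by $1$. Let $S$ be the integral operator of $S_P$ on $\mathbf L$, so that
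$$Su=\sum_kc_k\,g_k[u\otimes1\otimes\dots\otimes1].\tag{2}$$
It is a Hilbert–Schmidt operator. Let $\lambda_1>\lambda_2>\dots$ be its positive eigenvalues, $E_1,E_2,\dots$ their finite-dimensional eigenspaces, and $\pi_i:=\pi_{E_i}$. If the list is finite, we continue it with zero spaces. We always use the bounded, everywhere defined version $\lambda_i^{-1}Su$ of $u\in E_i$. Let $E_0$ be the constants, and set
$$D_N:=E_0\oplus\dots\oplus E_N,\qquad D:=\textstyle\bigcup_ND_N .$$
The compact group $\mathbb O:=\prod_{i\ge1}O(E_i)$ acts on $D$ and fixes the constants. Its Lie algebra $\mathfrak o$ consists of all linear $A:D\to D$ that vanish on $E_0$ and restrict to an antisymmetric map of each $E_i$.

**Lemma 3.** *$D$ is a dense subspace of $E$, and $\mathbb K$ is a closed subgroup of $\mathbb O$. Moreover, $\kappa(au)=\kappa(a)\kappa(u)$ for $\kappa\in\mathbb K$, $a\in E$ and $u\in D$.*

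### 3.3. Visible and invisible scores

For $a\in\mathbf L^0$, let $a^\oplus(x_1,\dots,x_j):=a(x_1)+\dots+a(x_j)$. If $P$ is perturbed in direction $a$, the derivative of (2) is
$$R_au:=\sum_kc_k\,g_k\big[(u\otimes1\otimes\dots\otimes1)\,a^\oplus\big].$$
Define linear maps $C_a,B_a:D\to\mathbf L$ by $C_a1:=0$ and
$$C_au:=(\lambda_i-S)^{-1}(1-\pi_i)R_au-\tfrac12\pi_i(au)\quad\text{for }u\in E_i,\ i\ge1,\qquad B_au:=au+C_au .$$
The inverse is taken on $E_i^\perp$. The map $C_a$ is the usual first-order correction of an orthonormal eigenbasis, and the term $au$ accounts for the change of measure.

A **probe** is an element $s=(s_k)$ of the algebraic direct sum $\mathcal S:=\bigoplus_kD^{\otimes m_k}$. The finite-dimensional spaces $\mathcal S_N:=\bigoplus_{k\le N}D_N^{\otimes m_k}$ exhaust $\mathcal S$. Set
$$\tau(s):=\sum_k\langle h_k,s_k\rangle .$$
Elements of $\mathbb O$ act on probes by tensor powers, and $\mathbb K=\{O\in\mathbb O\mid\tau\circ O=\tau\}$. The maps $A\in\mathfrak o$ and $B_a$, and their linear combinations, act by the Leibniz rule,
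$$B(u_1\otimes\dots\otimes u_m):=\sum_ju_1\otimes\dots\otimes Bu_j\otimes\dots\otimes u_m .$$
Call $s$ **stationary** if $\tau(As)=0$ for all $A\in\mathfrak o$. For each probe $s$, the linear functional $a\mapsto\tau(B_as)$ is bounded, so
$$\tau(B_as)=\langle v_s,a\rangle\qquad\text{for a unique }v_s\in\mathbf L^0 .$$
We define
$$V_N:=\{v_s\mid s\in\mathcal S_N\text{ stationary}\},\qquad V:=\overline{\textstyle\bigcup_NV_N},\qquad T:=\mathbf L^0\ominus V .$$

**Lemma 4.** *(i) Each $v_s$ is a bounded element of $E$, and $v_{\kappa s}=\kappa v_s$ for $\kappa\in\mathbb K$. The spaces $V_N$ and $V$ are $\mathbb K$-invariant.*

*(ii) For each $c\in T$, there is a linear map $B:D\to\mathbf L^0$ with $B1=c$ and*
$$\langle h,B(u^{\otimes n})\rangle=0\qquad\text{for all }u\in D,\text{ all }n,\text{ and all kernels }h\text{ of order }n.\tag{3}$$

We write
$$a\approx b\quad:\Longleftrightarrow\quad\pi_Va=\kappa\,\pi_Vb\ \text{ for some }\kappa\in\mathbb K .$$
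This is the orbit relation of $\mathbb K\times T$ on $V\oplus T$.

## 4 The limit experiment

### 4.1. Convergence

Given a sequence $P_n$ with score $a$, restrict $P_n^n$ and $P^n$ to $\Sigma_n$. Let $\Lambda_n(a)$ be the likelihood ratio of these restrictions, that is, the density of the absolutely continuous part. Let $d\kappa$ be the Haar probability measure on $\mathbb K$.

**Theorem 5** (Structure of the reduced experiment). *Let $\mathbb G$ and $P$ be arbitrary. For any finite collection of sequences with scores, the corresponding likelihood ratios converge jointly in distribution under $P^n$:*
$$\Lambda_n(a)\ \xrightarrow{\ \rm d\ }\ \Lambda(a):=\int_{\mathbb K}\exp\Big(\xi(\kappa\pi_Va)-\tfrac12\|\pi_Va\|^2\Big)\,d\kappa .$$

*Proof.* See Appendix B. ∎

The integral is taken in $L_1(N_0)$. It is obtained by conditioning $dN_a/dN_0$ on $\xi|_V$ and averaging over $\mathbb K$. It is hence the likelihood ratio of the Gaussian shift observed modulo $\mathbb K\times T$.

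The proof has two halves. The first shows that invariant statistics recover $V$ up to $\mathbb K$. Let $\Delta_{n,N}\in V_N$ be the vector that represents the restriction of $\Delta_n$ to $V_N$, and define $\xi_N$ similarly.

**Proposition 6.** *For each $N$, there are invariant statistics $Z_{n,N}$ with values in $V_N$ such that $\min_{\kappa\in\mathbb K}\|Z_{n,N}-\kappa\Delta_{n,N}\|=o_P(1)$.*

The second half shows that they recover nothing else. Let $p_n^f$ be the density of $P_f^n$ under $P^n$ on $\Sigma_n$, and define
$$\rho_n(f,g):=\mathbb E\sqrt{p_n^f\,p_n^g},\qquad\eta(f,g):=\sup_{n\ge1}\Big(-\frac1n\log\rho_n(f,g)\Big).$$

**Proposition 7.** *Let $a\approx b$ and $\varepsilon>0$. There are bounded $a',b'\in\mathbf L^0$ within distance $\varepsilon$ of $a$ and $b$ such that $\eta(ta',tb')\le\varepsilon t^2$ for all sufficiently small $t>0$.*

Both propositions are proved in Appendix B.

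### 4.2. Exact confounding

Theorem 5 needs Proposition 7 only for $n=t^{-2}$. Since the bound holds for all $n$, we can also fix $t$ and let $n\to\infty$. The next lemma then turns approximate confounding into exact confounding.

**Lemma 9.** *For $f,g\in\mathbf L^0$ bounded by $\frac12$, there are probability measures $Q\sim Q'$ with*
$$\mathrm{KL}(Q\,\|\,P_f)+\mathrm{KL}(Q'\,\|\,P_g)\le2\eta(f,g).$$

**Theorem 8** (Lost directions are confounded). *For $a,b\in\mathbf L^0$, the following are equivalent:*

*(i) $a\approx b$.*

*(ii) There are sequences $P_n$ and $Q_n$ with scores $a$ and $b$ such that $P_n\sim Q_n$ for every $n$.*

*(iii) $\Lambda(a)=\Lambda(b)$ almost surely.*

*The measures in (ii) can be chosen absolutely continuous under $P$.*

*Proof.* See Appendix B for both results. ∎

In particular, $T$, $V$ and the relation $\approx$ do not depend on the choices made in Section 3.2.

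**Remark.** Since only (1) is used, Theorems 5 and 8 also hold if $\Sigma_n$ is generated by the values of a fixed family of measurable functions at all tuples of sample points. Examples are distance matrices, geometric graphs, and order types of point sets.

## 5 Orbits

Say that $\mathbb G$ **separates orbits** at $P$ if any two confounded measures $Q,Q'\ll P$ satisfy $Q'=\phi Q$ for some $\phi\in\mathbb G$.

**Corollary 10.** *Let $\mathbb G$ separate orbits at $P$, and let $Q_n$ have score $b$. Then $a\approx b$ if and only if $\phi_nQ_n$ has score $a$ for some sequence $\phi_n\in\mathbb G$. In particular, $T$ is the set of scores of sequences $\phi_nP$.*

*Proof.* Sufficiency follows from Theorem 8, since $\phi_nQ_n\sim Q_n$. If $a\approx b$, the same theorem provides $Q_n'$ with score $b$ and $\phi_n\in\mathbb G$ such that $\phi_nQ_n'$ has score $a$. The Hellinger distance between $\phi_nQ_n$ and $\phi_nQ'_n$ equals that between $Q_n$ and $Q_n'$, which is $o(n^{-1/2})$. ∎

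Thus the tangent set of the orbit is automatically a closed linear space. The vector $\pi_Va$ is the efficient score when the transformation is a nuisance parameter.

**Proposition 11** (Proper actions). *Let a locally compact Polish group $\mathbb G$ act continuously on $\Omega$. Suppose there is a Borel set $U\subset\Omega^m$ with $P^m(U)=1$ such that $\{\phi\mid\phi C\cap C\ne\varnothing\}$ is relatively compact for each compact $C\subset U$. Then $\mathbb G$ separates orbits at $P$, and*
$$a\approx b\quad\Longleftrightarrow\quad a-b\circ\phi^{-1}\in T\ \text{ for some }\phi\in\mathbb G\text{ with }\phi P=P .$$

*Proof.* See Appendix C. ∎

**Example 12.** (i) Proposition 11 applies to the affine group of $\mathbb R^d$ and its closed subgroups whenever $P$ gives no mass to hyperplanes: take $U$ as the affinely independent $(d+1)$-tuples. If $P$ is standard normal, $T$ consists of the centered polynomials of degree at most $2$. Affine invariant tests of normality hence see exactly the Hermite coefficients of degree at least $3$, up to a common orthogonal transformation of $\mathbb R^d$.

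(ii) If a compact metrizable group acts continuously and preserves $P$, then $T=\{0\}$, and $\approx$ is its orbit relation on $\mathbf L^0$. All such actions therefore occur in Theorem 5.

(iii) Let $\mathbb Z$ act on the circle by an irrational rotation, and let $P$ be uniform. Up to null sets, $\Sigma_n$ is the same as for the full rotation group. So $\approx$ identifies a score with all its rotations, and the limit has symmetries that are not in $\mathbb G$.

(iv) The area-preserving homeomorphisms of the two-dimensional torus are transitive on tuples of distinct points. All non-atomic laws are hence confounded. For uniform $P$ we get $T=\mathbf L^0$, although the orbit of $P$ is a single point. The hypothesis of Corollary 10 cannot be dropped.

## 6 Application I: Hunt–Stein without amenability

Consider sequences of hypotheses $H_n$ and alternatives $A_n$, which are sets of probability measures on $\Omega$. We associate with them sets of scores $\mathbf H$ and $\mathbf A$, in either of two settings.

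- **(a)** $\mathbb G$ is arbitrary, and $H_n$ and $A_n$ are unions of $\sim$-classes. Here $a\in\mathbf H$ if every sequence with score $a$ is eventually in $H_n$.
- **(b)** $\mathbb G$ separates orbits at $P$, and $H_n$ and $A_n$ are $\mathbb G$-invariant. Here $a\in\mathbf H$ if some sequence with score $a$ is eventually in $H_n$.

In both settings, $\mathbf A$ is defined in the same way from $A_n$.

**Theorem 13** (Local Hunt–Stein theorem). *Assume (a) or (b), and let $w_n:\Omega^n\to[0,1]$ be tests with*
$$\limsup_n\sup_{Q\in H_n}Q^n(w_n)\le\alpha\qquad\text{and}\qquad\liminf_n\inf_{Q\in A_n}Q^n(w_n)\ge\beta .$$
*Then there are invariant tests $\bar w_n$ such that $P_n^n(\bar w_n)$ converges whenever $P_n$ has a score $a$. The limit is at most $\alpha$ if $a$ is in the closure of $\mathbf H$, and at least $\beta$ if $a$ is in the closure of $\mathbf A$.*

*Proof.* 1° Fix an orthonormal basis $(f_j)$ of $\mathbf L^0$. Choose a subsequence along which $(w_n,\Delta_n(f_1),\Delta_n(f_2),\dots)$ converges in distribution. Let $w$ be the conditional expectation of the first limit coordinate given the others, regarded as a function of $\xi$. By Fact 1, $Q_n^n(w_n)\to N_b(w)$ along the subsequence whenever $Q_n$ has score $b$.

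2° Let $b\approx a\in\mathbf H$. Some sequence with score $b$ is eventually in $H_n$, by Theorem 8 in setting (a) and by Corollary 10 in setting (b). Hence $N_b(w)\le\alpha$. Similarly, $N_b(w)\geq\beta$ if $b\approx a\in\mathbf A$. The continuous function
$$\gamma(a):=\int_{\mathbb K}N_{\kappa\pi_Va}(w)\,d\kappa$$
therefore satisfies both bounds.

3° Choose a continuous $F_N:V_N\to[0,1]$ such that $F_N(\xi_N)$ is within $1/N$ of $\mathbb E[w\mid\xi_N]$ in $L_2(N_0)$. Let $\bar F_N$ be its average over $\mathbb K$. Then $N_a(\bar F_N(\xi_N))$ differs from $\gamma(\pi_{V_N}a)$ by at most $e^{\|a\|^2/2}/N$, and so tends to $\gamma(a)$. By Proposition 6 and Fact 1(i), the invariant tests $\bar F_N(Z_{n,N})$ have limiting power $N_a(\bar F_N(\xi_N))$.

Let $N$ grow so slowly with $n$ that the power tends to $\gamma(a)$ on a countable dense set of scores. Fact 1(ii) extends this to all scores. ∎

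In the terminology of [15], $\gamma(a)$ is the power of $w$ at a point of the total variation orbitope of $N_a$ under $\mathbb K\times T$. The averaging that is impossible over $\mathbb G$ takes place in the limit.

## 7 Application II: Loss of information

Consider a local model with scores $\theta a$, for $\theta\in\mathbb R$. Its reduction is **asymptotically normal** with information $I\ge0$ if the ratios $\Lambda_n(\theta a)$ converge jointly to $\exp(\theta\sqrt I\,\zeta-\theta^2I/2)$, for a standard normal $\zeta$.

**Corollary 14.** *The reduction is asymptotically normal if and only if $\mathbb K$ fixes $\pi_Va$. In that case $I=\|\pi_Va\|^2$, and no information is lost if and only if $a\in V$.*

*Proof.* Sufficiency and the value of $I$ follow from Theorem 5. For necessity, let $v=\pi_Va$. Comparing second moments of the limits gives $\int\exp(\theta^2\langle\kappa v,v\rangle)\,d\kappa=\exp(\theta^2I)$ for all $\theta$. The continuous function $\kappa\mapsto\langle\kappa v,v\rangle$ is hence constant. It then equals $\|v\|^2$, so $\kappa v=v$. ∎

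For example, suppose Proposition 11 applies and $P$ has trivial stabilizer. Then the reduction is always asymptotically normal, with the semiparametric efficient information. This does not require $P$ to be smooth, or to have a density.

A real functional $\psi$ has **influence function** $f\in\mathbf L^0$ at $P$ if $\sqrt n(\psi(P_n)-\psi(P))\to\langle f,a\rangle$ whenever $P_n$ has score $a$. An estimator is efficient at $P$ if it equals $\psi(P)+n^{-1/2}\Delta_n(f)+o_P(n^{-1/2})$.

**Corollary 15.** *If $\psi$ is constant on $\sim$-classes and has an influence function at $P$, some invariant estimator is efficient at $P$. If $\mathbb G$ separates orbits at $P$, it suffices that $\psi$ is constant on orbits.*

*Proof.* By Theorem 8, $a\approx b$ implies $\langle f,a\rangle=\langle f,b\rangle$. Hence $f\in V$, and $\mathbb K$ fixes $f$ and each $f_N:=\pi_{V_N}f$. Proposition 6 gives $\langle Z_{n,N},f_N\rangle=\Delta_n(f_N)+o_P(1)$. Now let $N$ grow slowly with $n$. ∎

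## 8 Related work

*Amenability.* See [2] for the classical theory around the Hunt–Stein theorem, and [15] for its formulation in terms of orbitopes. Pérez-Ortiz, Lardy, de Heide and Grünwald [17] prove an analogue for e-statistics, and ask whether amenability can be weakened. These results hold at each sample size. Theorem 13 gives up that feature, and in exchange removes the condition on the group.

*Information loss.* Le Cam and Yang [11] give sufficient conditions for a reduction to preserve local asymptotic normality. For invariance, the best-studied case is that of ranks; see [1, 7] for transformation models and [8, 18] for Gaussian copulas. Hallin and Werker [4] relate conditioning on maximal invariants to semiparametric efficiency, under conditions to be verified in each model; see also [5]. The limits in these works are Gaussian shifts. Non-normal limits are familiar from invariant tests of uniformity [3], and the form of Theorem 5 is what one expects for a smooth parametric model under a Lie group. We are not aware of an earlier result for arbitrary groups and distributions, or of a counterpart of Theorem 8.

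*The group $\mathbb K$.* Compactness of the symmetry group of a measurable function of several variables is due to Vershik and Haböck [21]. Lovász and Szegedy [13] treat graphons. Lemma 3 is a version of these results.

*Proof techniques.* The eigenvector expansion in Proposition 6 follows the perturbation theory of empirical integral operators [9, 10]. The alignment step is a Procrustes fit, and its analysis rests on the idea of a slice [16]. Lemma 9 combines the variational formula for the Hellinger affinity with the entropy and de Finetti argument of Messer and Spohn [14]. The first step in the proof of Theorem 13 is the asymptotic representation theorem for tests [19, Ch. 15].

## A Proofs for Section 3

**Proof of Lemma 2.** 1° For kernels $h$ and $h'$, the function $h''(x,z,z'):=h(x,z)h'(x,z')$ is a kernel by (1), and
$$h[f]\,h'[f']=h''[f\otimes f'].\tag{4}$$
The span of the sections is hence an algebra of bounded functions that contains $1$. By the monotone class theorem, its closure is $L_2(\mathcal B,P)$ for the $\sigma$-algebra $\mathcal B$ it generates.

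By definition of $E$, a kernel of order $m$ is orthogonal to $E^\perp\otimes\mathbf L^{\otimes(m-1)}$. Permuting its arguments shows the same for each slot, so it lies in $E^{\otimes m}$. In particular, $h[f]$ depends only on the projection of $f$ onto the corresponding tensor power of $E$.

2° The constant $1$ is a kernel, so $\kappa1=1$. For $u\in E$,
$$\langle\kappa(h[f]),u\rangle=\langle h,\kappa^{-1}u\otimes f\rangle=\langle h,u\otimes\kappa^{\otimes m}f\rangle ,$$
which gives (ii). Part (iii) follows from $P_f^n(h)=\langle h,(1+\pi_Ef)^{\otimes n}\rangle$. ∎

**Proof of Lemma 3.** 1° We have
$$\langle u,Su\rangle=\sum_kc_k\int\langle h_k(\cdot,z),u-P(u)\rangle^2\,P^{m_k-1}(dz).$$
The $h_k$ of order $m$ span a dense subspace of $L_2(\Sigma_m,P^m)$. So $Su=0$ if and only if $u-P(u)\perp E$. The eigenspaces $E_1,E_2,\dots$ therefore span a dense subspace of $E\cap\mathbf L^0$.

2° By (2) and Lemma 2(ii), each $\kappa\in\mathbb K$ commutes with $S$, and so belongs to $\mathbb O$. The conditions that define $\mathbb K$ are closed.

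3° By (4) and Lemma 2(ii), $\kappa(au)=\kappa(a)\kappa(u)$ if $a$ and $u$ are in the span of the sections. For such $a$, both $a$ and $\kappa a$ are bounded, so the identity extends by continuity to all $u\in E$. Now fix $u\in D$. Both $u$ and $\kappa u$ are bounded, so it extends to all $a\in E$. ∎

**Proof of Lemma 4.** 1° The number $\tau(B_as)$ is a finite sum of terms $\langle f,a\rangle$ with $f$ bounded, and $\langle\chi,R_au\rangle$ with $\chi\in\mathbf L$ and $u\in D$. A term of the second kind is represented by a series of functions, of which the $k$th is bounded by $c_k(m_k+2)\|\chi\|\|u\|_\infty$. Hence $v_s$ is bounded.

If $a\perp E$ and $u\in D$, Lemma 2(i) shows $au\perp E$ and $R_au=0$. Then $B_au\perp E$, and $\tau(B_as)=0$. Thus $v_s\in E$.

2° Let $a\in E\cap\mathbf L^0$. Lemmas 2(ii) and 3 give $R_{\kappa a}\kappa u=\kappa R_au$. As $\kappa$ commutes with $S$ and $\pi_i$, also $B_{\kappa a}\kappa u=\kappa B_au$. Hence
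$$\langle v_{\kappa s},\kappa a\rangle=\tau(\kappa B_as)=\langle v_s,a\rangle,$$
that is, $v_{\kappa s}=\kappa v_s$. If $s$ is stationary, so is $\kappa s$, since $\tau(A\kappa s)=\tau(\kappa^{-1}A\kappa s)$ and $\kappa^{-1}A\kappa\in\mathfrak o$. This proves (i).

3° Write $\mathfrak o=\prod_i\mathfrak o_i$, where $\mathfrak o_i$ consists of the antisymmetric maps of $E_i$. For each probe $s$, the functional $A\mapsto\tau(As)$ depends on finitely many factors. It is hence an element $\Phi(s)$ of the algebraic direct sum $\bigoplus_i\mathfrak o_i^*$. The null space of the linear map $\Phi$ consists of the stationary probes.

If $c\in T$, the functional $s\mapsto\tau(B_cs)$ vanishes on this null space. It therefore factors through $\Phi$, and extends to a linear functional on $\bigoplus_i\mathfrak o_i^*$. The algebraic dual of that space is $\mathfrak o$. So there is $A\in\mathfrak o$ with $\tau(B_cs)=\tau(As)$ for all probes $s$.

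4° Set $B:=B_c-A$. Then $B1=c$, and (3) holds for each $h_k$, and by density for every kernel. Choosing $n=1$ and $h=1$ shows $Bu\in\mathbf L^0$. ∎

## B Proofs for Section 4

Let $\hat P$ be the empirical measure of the sample. We need the following form of Hoeffding's expansion [6]. It combines the variance decomposition of a U-statistic with the fact that a fraction at most $m^2/(2n)$ of index tuples contains a repetition.

**Fact 16.** *Let $g:\Omega^m\to[-1,1]$ be measurable, and let $\dot g\in\mathbf L^0$ represent $a\mapsto P^m(g\,a^\oplus)$. Then $\|\dot g\|\le\sqrt m$, and*
$$\hat P^m(g)-P^m(g)-n^{-1/2}\Delta_n(\dot g)$$
*has $L_2$-norm at most $3m^2/n$.*

We identify functions on $\Omega$ with their vectors of values at $X_1,\dots,X_n$. We equip $\mathbb R^n$ with $\langle f,g\rangle_n:=n^{-1}\sum_if_ig_i$, and its tensor powers with the product inner products. If $|g|\le1$ on $\Omega^{m+1}$, then
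$$\mathbb E\,\big\|x\mapsto\hat P^m(g(x,\cdot))-P^m(g(x,\cdot))\big\|_n\le6m^2/\sqrt n .\tag{5}$$
Indeed, replacing $X_i$ in $\hat P$ by an independent copy changes the value at $x=X_i$ by at most $2m/n$. Fact 16 then applies conditionally on $X_i$.

For a number $y$ and a bounded linear functional $l=\langle v,\cdot\rangle$ on $\mathbf L^0$, we write
$$Y_n\doteq y+l(a)\qquad\text{if}\qquad Y_n=y+n^{-1/2}\Delta_n(v)+o_P(n^{-1/2}).$$
In this notation, $a$ is a dummy variable.

**Proof of Proposition 6.** 1° Let $\hat S$ be the matrix with entries $n^{-1}S_{\hat P}(X_i,X_j)$. It is symmetric with spectrum in $[0,1]$, and is an invariant statistic by (1). Since $\sum_kc_km_k^2<\infty$, we may apply (5) and Fact 16 term by term. For bounded $\chi$ and $u\in D$, this gives
$$\|\hat S\chi-S\chi\|_n=O_P(n^{-1/2})\qquad\text{and}\qquad\langle\chi,\hat Su-Su\rangle_n\doteq\langle\chi,R_au\rangle .\tag{6}$$
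In the second relation, the term $\langle\chi,Su\rangle+\langle a\chi,Su\rangle$ occurs in the expansions of both $\langle\chi,\hat Su\rangle_n$ and $\langle\chi,Su\rangle_n$, and cancels.

2° Fact 16 also gives $\operatorname{tr}\hat S^p\to\operatorname{tr}S^p$ in probability for each integer $p\ge2$. Consider the finite measure $\sum\lambda^2\delta_\lambda$ on $[0,1]$, summed over the eigenvalues of $\hat S$ with multiplicity. Its moments converge, so it converges weakly in probability to the corresponding measure of $S$.

Fix an eigenvalue $\lambda=\lambda_i$. Let $2\delta$ be its distance from $0$ and the other eigenvalues of $S$, and let $\hat\pi_i$ be the spectral projection of $\hat S$ for $(\lambda-\delta,\lambda+\delta)$. With probability tending to one, $\hat\pi_i$ has rank $\dim E_i$.

3° For $u\in E_i$, set $u^\perp:=(1-\hat\pi_i)u$. Then
$$(\hat S-\lambda)u^\perp=(1-\hat\pi_i)(\hat Su-Su).\tag{7}$$
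The left side has norm at least $\delta\|u^\perp\|_n$, so $\|u^\perp\|_n=O_P(n^{-1/2})$ by (6). Let $(u_j)$ be an orthonormal basis of $E_i$. The Gram matrix of the vectors $\hat\pi_iu_j$ is
$$\Gamma_{jl}=\langle u_j,u_l\rangle_n-\langle u_j^\perp,u_l^\perp\rangle_n\doteq\delta_{jl}+\langle au_j,u_l\rangle .$$
With probability tending to one, $Ju_j:=\sum_l(\Gamma^{-1/2})_{jl}\,\hat\pi_iu_l$ defines an isometry of $E_i$ onto the range of $\hat\pi_i$. In the norm $\|\cdot\|_n$,
$$Ju_j-u_j=\sum_l(\Gamma^{-1/2}-I)_{jl}\,u_l-u_j^\perp+O_P(n^{-1}).\tag{8}$$
In particular, $\|Ju-u\|_n=O_P(n^{-1/2})$.

4° We claim that, for bounded $f$ and $u\in E_i$,
$$\langle f,Ju-u\rangle_n\doteq\langle f,C_au\rangle .\tag{9}$$
The sum in (8) contributes $-\frac12\langle f,\pi_i(au)\rangle$. To treat $u^\perp$, write $f=\pi_if+(S-\lambda)\chi$ with $\chi\perp E_i$. We use the version $\lambda^{-1}(S\chi-f+\pi_if)$ of $\chi$, which is bounded and makes this identity hold pointwise. First,
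$$\langle\pi_if,u^\perp\rangle_n=\langle(\pi_if)^\perp,u^\perp\rangle_n=O_P(n^{-1}).$$
Next, (6) and (7) give
$$\langle(S-\lambda)\chi,u^\perp\rangle_n=\langle\chi,(1-\hat\pi_i)(\hat Su-Su)\rangle_n+O_P(n^{-1}).$$
Since $\chi\perp E_i$, we have $\|\hat\pi_i\chi\|_n^2=\sum_l\langle\chi,Ju_l\rangle_n^2=O_P(n^{-1})$. We can thus drop $\hat\pi_i$, and (6) yields
$$\langle f,u^\perp\rangle_n\doteq\langle\chi,R_au\rangle=-\langle f,(\lambda-S)^{-1}(1-\pi_i)R_au\rangle .$$
This proves (9).

5° Fix $M$, set $J1:=1$, and extend $J$ linearly to $D_M$. For $s\in\mathcal S_M$, define $\hat\tau_J(s):=\sum_k\langle h_k,J^{\otimes m_k}s_k\rangle_n$. We show
$$\hat\tau_J(s)=\tau(s)+n^{-1/2}\Delta_n(v_s)+o_P(n^{-1/2}).\tag{10}$$
It suffices to consider one term $\langle h,Ju_1\otimes\dots\otimes Ju_m\rangle_n$, with each $u_j$ in one of $E_0,\dots,E_M$. Substitute $Ju_j=u_j+(Ju_j-u_j)$ and expand.

- Terms with two or more differences are $O_P(n^{-1})$.
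- The term with no difference is handled by Fact 16, and contributes the parts $au_j$ of $B_au_j$.
- A term with one difference is $\langle\hat f,Ju_j-u_j\rangle_n$, where $\hat f$ is within $O_P(n^{-1/2})$ of the corresponding section $f$ by (5). By (9), it contributes the part $C_au_j$.

That proves (10). It holds uniformly on bounded subsets of the finite-dimensional space $\mathcal S_M$.

6° Let $\mathbb O_M$ be the restriction of $\mathbb O$ to $D_M$, and $\mathbb K_M\subset\mathbb O_M$ the stabilizer of $\tau|_{\mathcal S_M}$. For $M\ge N$, the restrictions of $\mathbb K_M$ to $D_N$ form a decreasing sequence of closed subgroups of a compact Lie group. Such a sequence is eventually constant. By compactness, its intersection is the restriction of $\mathbb K$. We fix $M$ so large that $\mathbb K_M$ and $\mathbb K$ have the same restriction to $D_N$.

7° The map $J$ is not an invariant statistic, but the set $\{JO\mid O\in\mathbb O_M\}$ is determined by $\hat S$. It consists of all linear maps that send $1$ to $1$ and each $E_i$ isometrically onto the range of $\hat\pi_i$. Let $\hat J=JO_n$ minimize $\|\hat\tau_{\hat J}-\tau\|$ over this set, in the Euclidean norm of $\mathcal S_M^*$. By measurable selection, we may choose $\hat J$ as a Borel function of $\hat S$ and the values of $h_1,\dots,h_M$ on the sample. Then
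$$Y_n:=\sqrt n\,(\hat\tau_{\hat J}-\tau)$$
is an invariant statistic. We set $Y_n:=0$ if some $\hat\pi_i$ has the wrong rank.

8° We have $\hat\tau_{\hat J}=\hat\tau_J\circ O_n$. Minimality and (10) therefore give $\|\tau\circ O_n-\tau\|=O_P(n^{-1/2})$. By compactness, $O_n$ is within $o_P(1)$ of some $\kappa_n\in\mathbb K_M$. By 6°, $\kappa_n$ acts on $\mathcal S_N$ as an element of $\mathbb K$.

The orbit $\tau\circ\mathbb O_M$ is a compact smooth submanifold of $\mathcal S_M^*$, with tangent space $\{\tau\circ A\mid A\in\mathfrak o\}$ at $\tau$. So $\tau\circ O_n-\tau$ is within $O_P(n^{-1})$ of this tangent space, whose elements vanish on stationary probes. For stationary $s\in\mathcal S_N$, (10) and Lemma 4(i) now give
$$Y_n(s)=\sqrt n\,(\hat\tau_J-\tau)(O_ns)+\sqrt n\,\big(\tau(O_ns)-\tau(s)\big)=\Delta_n(\kappa_nv_s)+o_P(1).$$
Choose stationary $s_j\in\mathcal S_N$ such that the $v_{s_j}$ form an orthonormal basis of $V_N$. Then $Z_{n,N}:=\sum_jY_n(s_j)v_{s_j}$ equals $\kappa_n^{-1}\Delta_{n,N}+o_P(1)$. ∎

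**Proof of Proposition 7.** Steps 1° to 4° show that, for $c\in T$ and $u,v\in D\cap\mathbf L^0$,
$$\limsup_{t\downarrow0}\ t^{-2}\,\eta(tu+tv,\,tu)\le6\,\|v\|\,\|v-c\|.\tag{11}$$

1° Set $g:=tu$ and $f:=tu+rv$ for $r\in[0,t]$, with $t$ so small that all these functions are bounded by $\frac12$. Let $\ell_n:=p_n^g/p_n^f$. This is a kernel, it is almost surely symmetric, and $\rho_n:=\rho_n(f,g)=P_f^n(\sqrt{\ell_n})$. We set $\ell_0=\rho_0=1$.

By (1), $\mathcal G:=\{\Omega\times F\mid F\in\Sigma_{n-1}\}$ is contained in $\Sigma_n$. Under $P_f^n$, the conditional expectation of $\ell_n$ given $\mathcal G$ is hence $\ell_{n-1}(X_2,\dots,X_n)$. Define
$$e_n(r):=-\log\rho_n\qquad\text{and}\qquad d_n(r):=e_n(r)-e_{n-1}(r).$$
Jensen's inequality gives $d_n\ge0$. It also gives $\rho_n\ge\rho^n$, where $\rho:=P\big(\sqrt{(1+f)(1+g)}\,\big)\ge1-r^2\|v\|^2/4$. Thus
$$e_n(0)=0\qquad\text{and}\qquad e_n(r)\le n\,t^2\|v\|^2 .\tag{12}$$

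2° Define
$$q(x):=\rho_n^{-1}\int\sqrt{\ell_n(x,z)}\,P_f^{n-1}(dz),$$
so that $q\ge0$ and $P_f(q)=1$. Since $X_1$ is independent of $\mathcal G$, the Cauchy–Schwarz inequality conditional on $\mathcal G$ shows
$$\rho_nP_f(q^2)=P_f^n\big(q(X_1)\sqrt{\ell_n}\big)\le P_f(q^2)^{1/2}\,\rho_{n-1}.$$
Therefore $P_f(q^2)\le e^{2d_n}$. As $P\le2P_f$, it follows that
$$\|q-1\|^2\le2\,(e^{2d_n}-1).\tag{13}$$

3° The density $p_n^f$ is a polynomial in $r$ with bounded coefficients, and is bounded away from zero. Differentiating and using the symmetry of $\ell_n$ gives
$$e_n'(r)=-\tfrac n2\,\langle q,v\rangle .$$
Let $B$ be the map that Lemma 4(ii) associates with $c$. Apply (3) to the kernel $\sqrt{\ell_n}$ and the function $1+f\in D$. The result is $\langle q,c+Bf\rangle=0$. Since $v$, $c$ and $Bf$ have mean zero,
$$\langle q,v\rangle=\langle q-1,\ v-c-Bf\rangle .$$
The second factor has norm at most $\delta:=\|v-c\|+t\|Bu\|+t\|Bv\|$.

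If $d_n\le\frac12$, (13) gives $\|q-1\|^2\le8d_n$. If $d_n>\frac12$, we use $|\langle q,v\rangle|\le2\|v\|_\infty$ instead. In both cases,
$$|e_n'|/n\le\delta\sqrt{2d_n}+2\|v\|_\infty d_n .$$

4° Average this bound over $n\le2m$. The average of the $d_n$ is $e_{2m}/(2m)\le t^2\|v\|^2$, by (12). Using concavity of the square root and integrating over $r\in[0,t]$, we obtain
$$\frac1{2m}\sum_{n\le2m}\frac{e_n(t)}n\le\sqrt2\,\delta\|v\|\,t^2+2\|v\|_\infty\|v\|^2\,t^3 .$$
Each term with $n>m$ is at least $e_m(t)/(2m)$, so the left side is at least $e_m(t)/(4m)$. The right side does not depend on $m$, and $\delta\to\|v-c\|$ as $t\to0$. Since $4\sqrt2<6$, this proves (11).

5° Now let $\pi_Va=\kappa\pi_Vb$. Since $V\subset E$ is $\mathbb K$-invariant, $c:=\pi_Ea-\kappa\pi_Eb$ lies in $T\cap E$. Choose $u,v\in D\cap\mathbf L^0$ close to $\kappa\pi_Eb$ and $c$, respectively. As $\pi_E$ is a conditional expectation, we can choose bounded $a_0,b_0\perp E$ close to $a-\pi_Ea$ and $b-\pi_Eb$. Set
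$$a':=u+v+a_0\qquad\text{and}\qquad b':=\kappa^{-1}u+b_0 .$$
By Lemma 2(iii), $\eta(ta',tb')=\eta(tu+tv,tu)$ for small $t$. If the approximations are close enough, the claim follows from (11). ∎

**Proof of Theorem 5.** 1° Let $P_n$ and $Q_n$ have scores $a\approx b$. Apply Proposition 7 with $t=n^{-1/2}$. For large $n$, we get $\rho_n(ta',tb')\ge e^{-\varepsilon}$. The restrictions of $P_{ta'}^n$ and $P_{tb'}^n$ to $\Sigma_n$ are then within $\sqrt{8\varepsilon}$ in total variation. By Fact 1(ii), and since $\varepsilon$ is arbitrary,
$$\big\|(P_n^n-Q_n^n)|_{\Sigma_n}\big\|_{\rm TV}\longrightarrow0 .\tag{14}$$

2° Suppose $v:=\pi_Va$ lies in $V_N$. Define
$$L_n:=\int_{\mathbb K}\prod_{i\le n}\Big(1+\frac{\kappa v(X_i)}{\sqrt n}\Big)d\kappa\qquad\text{and}\qquad F(z):=\int_{\mathbb K}e^{\langle z,\kappa v\rangle-\|v\|^2/2}\,d\kappa\quad\text{for }z\in V_N .$$
Since $a\approx\kappa v$ for every $\kappa$, (14) and dominated convergence show $\Lambda_n(a)-\mathbb E[L_n\mid\Sigma_n]\to0$ in $L_1$.

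The space $V_N$ is finite-dimensional and consists of bounded functions, so expanding the logarithm of the product gives $L_n=F(\Delta_{n,N})+o_P(1)$. The function $F$ is continuous and $\mathbb K$-invariant. By Proposition 6, $L_n$ hence differs by $o_P(1)$ from the invariant statistic $F(Z_{n,N})$. As $\mathbb EL_n^2\le e^{\|v\|^2}$, truncating this statistic shows $L_n-\mathbb E[L_n\mid\Sigma_n]\to0$ in $L_1$. Therefore
$$\Lambda_n(a)=F(\Delta_{n,N})+o_P(1).$$
The central limit theorem now gives joint convergence for finitely many such scores.

3° For general $a$, replace $a$ by $\pi_{V_N}a$. By (14) and Fact 1(ii), this changes $\Lambda_n(a)$ by at most $\|\pi_Va-\pi_{V_N}a\|+o(1)$ in $L_1$. It changes $\Lambda(a)$ by at most $\|\pi_Va-\pi_{V_N}a\|$. Let $N\to\infty$. ∎

**Proof of Lemma 9.** 1° Write $\eta=\eta(f,g)$, $\rho_n=\rho_n(f,g)$ and $\ell_n=p_n^g/p_n^f$. The probability measures
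$$\mu_n:=\rho_n^{-1}\ell_n^{1/2}P_f^n\qquad\text{and}\qquad\nu_n:=\rho_n^{-1}\ell_n^{-1/2}P_g^n$$
are exchangeable and agree on $\Sigma_n$. The terms involving $\log\ell_n$ therefore cancel in
$$\mathrm{KL}(\mu_n\|P_f^n)+\mathrm{KL}(\nu_n\|P_g^n)=-2\log\rho_n\le2n\eta .$$

2° Relative entropy with respect to a product measure is superadditive. The corresponding sum for the $m$-dimensional marginals is hence at most $2n\eta/\lfloor n/m\rfloor$. For fixed $m$, the marginal densities are thus uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, all marginals converge setwise along a subsequence.

The limits are the marginals $\mu^{(m)}$ and $\nu^{(m)}$ of two exchangeable laws on $\Omega^{\mathbb N}$. They agree on $\Sigma_m$, and by lower semicontinuity,
$$\mathrm{KL}(\mu^{(m)}\|P_f^m)+\mathrm{KL}(\nu^{(m)}\|P_g^m)\le2m\eta .$$

3° By de Finetti's theorem, the two laws are directed by random probability measures $Q$ and $Q'$. By the chain rule, $\mathrm{KL}(\mu^{(m)}\|P_f^m)$ is the sum of the expected relative entropies of the first $m$ predictive distributions. These distributions converge weakly to $Q$ almost surely. The same holds for the second law. Lower semicontinuity and Fatou's lemma give
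$$\mathbb E\,\mathrm{KL}(Q\|P_f)+\mathbb E\,\mathrm{KL}(Q'\|P_g)\le2\eta ,$$
where the expectations are over $Q$ and $Q'$.

4° Let $\sigma(Q):=(Q^{m_k}(h_k))_k\in[0,1]^{\mathbb N}$. Each mixed moment of $\sigma(Q)$ is the integral of a tensor product of kernels under some $\mu^{(m)}$, and such a product is a kernel. So $\sigma(Q)$ and $\sigma(Q')$ have the same law, and we can couple $Q$ and $Q'$ so that $\sigma(Q)=\sigma(Q')$ almost surely.

Choose a realization for which this identity holds and the two relative entropies sum to at most $2\eta$. Then $Q,Q'\ll P$. Moreover, $Q^m$ and $Q'^m$ agree on an algebra that generates $\Sigma_m$ up to $P^m$-null sets. Hence $Q\sim Q'$. ∎

**Proof of Theorem 8.** 1° Assume (i). Fix $\varepsilon>0$, take $a',b'$ from Proposition 7, and apply Lemma 9 to $f=a'/\sqrt n$ and $g=b'/\sqrt n$. Relative entropy dominates the squared $L_2$-distance of root densities. For large $n$, we thus obtain $P_n\sim Q_n$, both dominated by $P$, whose root densities are within $\sqrt{2\varepsilon/n}$ of those of $P_f$ and $P_g$. Hence
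$$\limsup_n\Big\|\sqrt n\,\big((dP_n/dP)^{1/2}-1\big)-\tfrac12a\Big\|\le\sqrt{2\varepsilon}+\varepsilon/2,$$
and likewise for $Q_n$ and $b$. Letting $\varepsilon$ tend to zero slowly with $n$, and setting $P_n=Q_n=P$ for the finitely many remaining $n$, gives (ii).

2° If (ii) holds, $\Lambda_n(a)=\Lambda_n(b)$ for every $n$, and Theorem 5 implies (iii).

3° Assume (iii), and condition on $\xi_N$. This gives the densities of two Gaussian location mixtures on $V_N$, whose mixing measures are the uniform laws on the orbits $\mathbb K\pi_{V_N}a$ and $\mathbb K\pi_{V_N}b$. The mixtures coincide, and so do their mixing measures, by taking Fourier transforms. Thus $\pi_{V_N}a=\kappa_N\pi_{V_N}b$ for some $\kappa_N\in\mathbb K$. Any limit point $\kappa$ of $(\kappa_N)$ satisfies $\pi_Va=\kappa\pi_Vb$. ∎

## C Proofs for Section 5

**Proof of Proposition 11.** 1° Let $Q\sim Q'$ be dominated by $P$. Choose a compact $C\subset U$ with mass greater than $\frac23$ under each of $P^m$, $Q^m$ and $Q'^m$. By the law of large numbers and inner regularity, there are $\varepsilon_n\to0$ and, for large $n$, compact sets $F_n\subset\Omega^n$ with $Q^n(F_n)>\frac12$ whose points have two properties:

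- Their empirical measure is within $\varepsilon_n$ of $Q$ in the Prokhorov metric.
- More than half of their $\lfloor n/m\rfloor$ consecutive blocks of length $m$ lie in $C$.

Choose $F_n'$ in the same way for $Q'$.

2° The set $\mathbb GF_n$ is $\sigma$-compact and invariant, so $Q'^n(\mathbb GF_n)=Q^n(\mathbb GF_n)>\frac12$. There are hence $x_n\in F_n$ and $\phi_n\in\mathbb G$ with $\phi_nx_n\in F_n'$. Some block lies in $C$ for both points, so $\phi_nC\cap C\neq\varnothing$. A subsequence of $(\phi_n)$ therefore converges to some $\phi$. Passing to the limit in the empirical measures, and using joint continuity of the action, gives $Q'=\phi Q$.

3° Let $Q_n$ have score $b$. If $\phi P=P$, then $\phi Q_n$ has score $b\circ\phi^{-1}$, so $b\circ\phi^{-1}\approx b$. This proves one direction of the equivalence.

4° Conversely, let $a\approx b$. By Corollary 10, some sequence $\phi_nQ_n$ has score $a$. Then $\phi_nP\to P$ in total variation, so $\phi_n^{-1}C$ meets $C$ for large $n$. Along a subsequence, $\phi_n\to\phi$ with $\phi P=P$. Along this subsequence,
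$$(b\circ\phi_n^{-1})\,d(\phi_nP)^{1/2}\longrightarrow(b\circ\phi^{-1})\,dP^{1/2}\qquad\text{in }L_2 .$$
This follows by dominated convergence if $b$ is bounded and continuous. It extends to all $b$ by density, since both sides depend isometrically on $b$.

Subtracting half of this relation from the expansion of $\phi_nQ_n$ shows that, along the subsequence, $\phi_nP$ has score $c:=a-b\circ\phi^{-1}$. Complete the subsequence to a full sequence with score $c$. As $\phi_nP\sim P$, Theorem 5 gives $\Lambda(c)=1=\Lambda(0)$. By Theorem 8, $c\in T$. ∎
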